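# Sharp Order Barriers for Gradient-Only Estimators: Hard Samples and Free Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Straight-Through estimators train discrete latent variables from derivatives of the loss, without reading its value. Such an estimator has order $d$ if it is unbiased for every polynomial loss of degree at most $d$. ReinMax has order two. We determine how far the order can be raised in two settings.

First, let the $n$ outcomes be embedded as vectors of affine dimension $r$, and let gradients be taken only at these vectors. No estimator, linear or not, has order above $1+\lfloor (n-1)/r\rfloor$. For every $n>r\ge1$, a suitable embedding attains this order with one backward pass.

Second, let the variable be one-hot, and let gradients be taken on any finite set of points fixed in advance. The smallest set that permits order $d$ has exactly $\lfloor d/2\rfloor(n-1)+(d \bmod 2)$ points. Thus $n$ points, as many as ReinMax uses, give order three, and order four needs exactly $2n-2$. Both bounds extend to estimators that read higher derivatives.

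## 1 Introduction

A discrete latent variable interrupts the chain rule. The usual remedy is to differentiate the loss at the sample and convert the result into a gradient for the logits, as the Straight-Through (ST) estimator does (Bengio et al., 2013). Liu et al. (2023) identified ST with Euler's method and used Heun's method to obtain ReinMax, which has second order.

They stopped there because of cost. For $n$ categories, their second-order rule involves $n$ gradients, whereas they count $n^2+n$ for a fourth-order Runge–Kutta rule. That count concerns one rule, and it does not say what other rules or other embeddings of the categories can do. We therefore ask *which orders are possible, and how many evaluation points each order requires.*

We give two sharp answers for estimators that do not read the value of the loss.

- **Hard samples.** With gradients only at $n$ embeddings of affine dimension $r$, order $d$ requires $n\ge(d-1)r+1$. Embeddings on the moment curve attain this bound. For even $r$, so do Fourier features, with a second-moment bound that does not grow with the order.
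- **Free nodes.** For a one-hot variable, we find the exact minimum number of gradient evaluation points at every order (Table 1).

| Order | 1 | 2 | 3 | 4 | $2q$ | $2q+1$ |
|---|---|---|---|---|---|---|
| Rules in Liu et al. (2023) | $n$ | $n$ | – | $n^2+n$ | – | – |
| Exact minimum | $1$ | $n-1$ | $n$ | $2n-2$ | $q(n-1)$ | $q(n-1)+1$ |

*Table 1: Gradient evaluations in a rule for a one-hot variable. Removing repeated points from the Runge–Kutta count leaves $n(n+1)/2$.*

## 2 Related Work and Preliminary

**Codebooks and the Exact Gradient.** A *codebook* is a set $C=\{c_1,\dots,c_n\}$ of $n\ge2$ distinct vectors in a Euclidean space. Its *dimension* $r$ is that of its affine hull. The one-hot codebook $\{I_1,\dots,I_n\}$ has $r=n-1$, and an integer variable has $r=1$. Vector-quantized models (van den Oord et al., 2017) lie in between.

Let $p=\mathrm{softmax}(\theta)$ with $\theta\in\mathbb R^n$, and let $D=c_i$ with probability $p_i$. For a loss $f$ with gradient $f'$, the target $\nabla=\partial E[f(D)]/\partial\theta$ has coordinates
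$$
\nabla_k=p_k\Big(f(c_k)-\sum_jp_jf(c_j)\Big). \tag{1}
$$

**Estimators and Their Order.** Fix $m\ge1$ and a finite set $S$ of *nodes*, chosen independently of $f$. Let $J_Sf$ list the partial derivatives of $f$ of orders $1,\dots,m$ at all nodes. Ordinary backpropagation is the case $m=1$.

**Definition 2.1.** An *$m$-derivative estimator on $S$* is a random vector $\widehat\nabla$ whose law depends on $f$ only through $J_Sf$. It has *order $d\ge1$* at $\theta$ if $E[\widehat\nabla]=\nabla$ for every polynomial $f$ of degree at most $d$. It is a *hard-sample* estimator if $S=C$.

The definition allows nonlinear rules and any number of backward passes. It excludes REINFORCE (Williams, 1992), which reads $f(D)$ and is unbiased for all losses. At temperature one, ST and ReinMax are hard-sample estimators with $m=1$, of orders one and two.

Call $S$ *$d$-sufficient for $C$* if every polynomial $f$ of degree at most $d$ with $J_Sf=0$ is constant on $C$.

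**Lemma 2.1.**

1. *If an estimator on $S$ has order $d$ at one $\theta$, then $S$ is $d$-sufficient for $C$.*
2. *If $S$ is $d$-sufficient for $C$, then at every $\theta$ there is a linear estimator of order $d$ that reads one random node. When $S=C$, this node can be the sample $D$.*
3. *If $S$ is $d$-sufficient for $C$ and $A$ is an affine map, then $A(S)$ is $d$-sufficient for $A(C)$.*

Appendix A contains the proof.

**Higher-order Estimators.** Shekhovtsov (2023) obtained a quadratically unbiased estimator as a zero-temperature limit. Hooper and Shekhovtsov (2026) minimize variance under bias constraints for integer and one-hot variables. Wang and Bui (2026) examine the other second-order Runge–Kutta rules and argue that quadrature is the right point of view. He and Wu (2026) construct hard-sample estimators of any order $d$ for scalar variables, provided a Gram matrix is nonsingular. For a finite support this means $n\ge d$, which is the case $r=1$ of our construction. We know of no earlier sharp bound for general $r$, or of an earlier determination of the minimum number of nodes.

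## 3 Hard-Sample Estimators: an Algebraic Perspective

We first bound the order over all codebooks of a given size and dimension. We then construct codebooks that meet the bound.

### 3.1 The Order Barrier

**Theorem 3.1.** *Let $C$ have $n$ codes and dimension $r$. If a hard-sample $m$-derivative estimator has order $d$ at some $\theta$, then*
$$
d\le m\Big(1+\frac{n-1}{r}\Big).
$$
*In particular, order $d$ from gradients alone requires $n\ge(d-1)r+1$.*

The proof is in Appendix B.

For one-hot codes and $m=1$, the theorem gives $d\le2$. This case is elementary, since $3x_1^2-2x_1^3$ has zero gradient at every code. The theorem shows that the same barrier holds for *every* codebook with at most $2r$ codes.

Counting unknowns does not prove this. It yields polynomials that are critical at all codes, but they may all be constant on the codebook. This happens for the codebooks of Section 3.2.

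Our proof tests the estimator on powers of affine functions. This is the classical duality between derivative conditions and powers of linear forms (Emsalem and Iarrobino, 1995). It produces $n-1$ independent polynomial relations, or syzygies, among $n$ such powers, and we bound their degree from below.

It is useful to compare this step with work on linearly presented ideals (Eisenbud et al., 2006). Yang (2026, Corollary 4.8) shows that an ideal generated by forms of degree $e$ in $r+1$ variables, with no common projective zero, has at least $er+1$ generators if it is virtually linearly presented. An estimator supplies less, namely syzygies of full rank at one point, and they are nonlinear when $m>1$. We therefore prove the required degree bound directly. It serves as a tool here, and we claim no priority for it.

### 3.2 Attaining the Barrier

**Theorem 3.2.** *Let $n>r\ge1$. Each codebook below has dimension $r$. At every $\theta$, it admits a linear hard-sample estimator of the stated order that reads derivatives only at $D$.*

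1. *For $m=1$, any $n$ distinct points on the curve $(t,t^2,\dots,t^r)$ give order $1+\lfloor(n-1)/r\rfloor$.*
2. *For any $m$ and $n=qr+1$, the origin together with $q$ further points on each coordinate axis gives order $m(q+1)=m\big(1+\frac{n-1}{r}\big)$.*

The proof is in Appendix C. The moment curve is also known to be extremal in related interpolation problems (Chandler, 1995).

High order is of little use if it needs very large weights, so we give a construction in which they are controlled. Let $r$ be even and $n>r$. Put
$$
\gamma(t)=(\cos2\pi jt,\ \sin2\pi jt)_{j=1}^{r/2},\qquad t_i=i/n,\qquad c_i=\gamma(t_i).
$$
The speed $\Lambda=\|\gamma'(t)\|$ is constant and depends only on $r$. Let $d=1+\lfloor(n-1)/r\rfloor$, and on $[0,1]$ define
$$
H_k(t)=\mathbf 1[t\le t_k]-\sum_jp_j\mathbf 1[t\le t_j].
$$
Let $w_k$ be the Fourier series of $H_k\gamma'$, truncated at frequency $(d-1)r/2$. When $D=c_i$, return
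$$
\widehat\nabla_k=\frac{p_k}{np_i}\,\big\langle f'(c_i),w_k(t_i)\big\rangle. \tag{2}
$$

**Theorem 3.3.** *This codebook has dimension $r$, and estimator (2) has the maximal order $1+\lfloor(n-1)/r\rfloor$. For every differentiable $f$,*
$$
E[\widehat\nabla_k^{\,2}]\le\frac{p_k^2\Lambda^2}{n\min_ip_i}\,\max_i\|f'(c_i)\|^2.
$$

The proof is in Appendix D. At uniform logits the denominator is one, however high the order.

## 4 Free Nodes and the Cost of Higher Order

We now allow nodes anywhere, including outside the simplex.

### 4.1 The Exact Number of Nodes

**Theorem 4.1.** *Let $d\ge1$, and write $d=(m+1)q+s$ with $0\le s\le m$. Put $\varepsilon=1$ if $s>0$ and $\varepsilon=0$ otherwise.*

1. *For a codebook of dimension $r$, every $m$-derivative estimator of order $d$ on a finite set $S$ has $|S|\ge qr+\varepsilon$.*
2. *If the codes are affinely independent and $m$ is odd, then $qr+\varepsilon$ nodes in their convex hull suffice.*

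*In particular, for a one-hot variable and gradients alone, the minimum is*
$$
\lfloor d/2\rfloor(n-1)+(d\bmod2).
$$

The proof is in Appendix E.

The construction places a classical quadrature rule on each of the $n-1$ edges leaving one code. These are the Gauss and Radau rules when $m=1$, and rules of Turán's (1950) type for larger odd $m$.

The substance of the theorem is the lower bound. A node supplies derivatives in all directions and could serve many edges at once, yet no arrangement improves on the edge rules. We prove this by combining a projection argument with the interpolation theorem of Nagel and Trok (2020).

### 4.2 Third Order with as Many Nodes as ReinMax

For $d=3$ the optimal rule is explicit. The Radau formula $\int_0^1g=\frac14g(0)+\frac34g(\frac23)$ is exact for quadratic $g$. Hence every cubic $f$ satisfies
$$
f(I_i)-f(I_1)=\Big\langle\tfrac14f'(I_1)+\tfrac34f'\Big(\frac{I_1+2I_i}{3}\Big),\ I_i-I_1\Big\rangle.
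$$
Substituting these differences into (1) gives a third-order rule on $n$ nodes. By Theorem 4.1, fewer nodes do not suffice. By Theorem 3.1, the $n$ one-hot vectors do not suffice either.

## 5 Discussions

**Many Latent Variables.** The results of Section 3 extend to any number of independent variables. The barrier applies to each variable, because the loss may depend on that variable alone. Conversely, draw one joint hard sample and apply each variable's linear estimator to its own block of derivatives. Conditioning on the other variables shows that the result is unbiased whenever the degree of $f$ in each block is at most that block's order. For $m=1$, this takes one backward pass in total.

**What the Node Count Measures.** Like Liu et al. (2023), we count the points in the underlying rule, of which a training step may sample just one. The lower bound also covers deterministic algorithms that choose points adaptively. Indeed, let $S$ be the set visited when $f=0$. Every $f$ with $J_Sf=0$ produces the same run, so $S$ must be $d$-sufficient.

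The bound does not cover nodes drawn from a continuous distribution. These can give unbiased estimates for a single variable (Andriyash et al., 2018).

**Dependence on the Codebook and the Logits.** Theorem 3.1 gives a ceiling that an individual codebook may not reach. For example, $\{0,1\}^r$ has $2^r$ codes, but $3x_1^2-2x_1^3$ still rules out order three when $m=1$. Also, estimator (2) divides by $p_i$, so its second-moment bound deteriorates for peaked distributions. We make no claim about training performance.

## 6 Conclusion and Future Work

For estimators that read only gradients, the best hard-sample order over codebooks with $n$ codes and dimension $r$ is $1+\lfloor(n-1)/r\rfloor$. For a one-hot variable, a finite rule of order $d$ needs exactly $\lfloor d/2\rfloor(n-1)+(d\bmod2)$ nodes. ReinMax thus has the best order available on its own nodes, and the same number of nodes placed differently gives one order more.

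With higher derivatives, both bounds still hold, but we have not shown them to be sharp in every case. The exact hard-sample order when $m\ge2$ and $r\nmid n-1$, and the exact node count for even $m$, are left open.

## A Lemma 2.1

*Proof.* (1) Suppose $\deg f\le d$ and $J_Sf=0$. The estimator has the same law for $f$ as for the zero loss, so $\nabla=0$. Every $p_k$ is positive, so Equation (1) shows that $f$ is constant on $C$.

(2) On polynomials of degree at most $d$, the linear map $f\mapsto\nabla$ vanishes on the kernel of $J_S$. Hence $\nabla=\sum_{x\in S}W_xJ_{\{x\}}f$ for some matrices $W_x$. Draw $x$ with any positive probabilities $\rho_x$, and return $W_xJ_{\{x\}}f/\rho_x$. When $S=C$, take $\rho=p$.

(3) Suppose $\deg f\le d$ and $J_{A(S)}f=0$. Then $f\circ A$ has degree at most $d$, and $J_S(f\circ A)=0$ by the chain rule. So $f$ is constant on $A(C)$. ∎

## B Theorem 3.1

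We begin with the degree bound. Its proof is a cohomology chase along a Koszul complex, a standard technique (see Gruson et al., 1983).

We use the following fact. Let $R=\mathbb R[\ell_1,\dots,\ell_{r+1}]$ be a polynomial ring with $r\ge1$. For $\sigma=\{i_0<\dots<i_j\}\subseteq\{1,\dots,r+1\}$, write
$$
R_\sigma=R[1/\ell_i:i\in\sigma],\qquad \sigma_l=\sigma\setminus\{i_l\}.
$$
For a free $R$-module $E$, the Čech complex is
$$
\mathcal C^j(E)=\bigoplus_{|\sigma|=j+1}R_\sigma\otimes_RE,\qquad(\delta u)_\sigma=\sum_l(-1)^lu_{\sigma_l}.
$$

**Fact B.1** (Hartshorne, 1977, Theorem III.5.1 and its proof). *Every $0$-cocycle has all its components equal to one element of $E$. For $1\le j\le r-1$, every $j$-cocycle is a coboundary.*

**Lemma B.2.** *Let $R=\mathbb R[z_0,\dots,z_r]$ and $r,e,m\ge1$. Let $\ell_1,\dots,\ell_n$ be linear forms that span all linear forms, and put $y_i=\ell_i^e$. Suppose that an $(n-1)\times n$ matrix $M$ of forms of degree $m$ satisfies $My=0$ and has rank $n-1$ over the fraction field $\mathbb K$ of $R$. Then $m(n-1)\ge er$.*

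*Proof.* Renumber so that $\ell_1,\dots,\ell_{r+1}$ are independent, and use them as the variables of $R$.

Introduce indeterminates $T_1,\dots,T_n$, and let $\mathrm{ev}:\mathbb K[T]\to\mathbb K$ substitute $y_i$ for $T_i$. Let $V$ be the $\mathbb K$-span of the $T_i$, and let $K=V\cap\ker(\mathrm{ev})$. By hypothesis, the elements $a_k=\sum_iM_{ki}T_i$, for $1\le k\le n-1$, form a basis of $K$. Determinants below are taken in the basis $T_1,\dots,T_n$.

**Step 1: a polynomial of known degree.** The functional $v\mapsto\det(v,a_1,\dots,a_{n-1})$ on $V$ has kernel $K$. So there is a nonzero $g\in\mathbb K$ with
$$
\det(v,a_1,\dots,a_{n-1})=g\cdot\mathrm{ev}(v). \tag{3}
$$
Taking $v=T_1$ and $v=T_2$ shows that $gy_1$ and $gy_2$ are forms of degree $m(n-1)$. Since $y_1$ and $y_2$ are coprime, $g$ is a form of degree $m(n-1)-e$. It remains to show that $\deg g\ge e(r-1)$.

**Step 2: a family of cochains.** On $\bigwedge K\otimes\mathbb K[T]$, consider the Koszul differential
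$$
\kappa(v_1\wedge\dots\wedge v_j\otimes P)=\sum_{l=1}^j(-1)^{l-1}v_1\wedge\dots\wedge\widehat{v_l}\wedge\dots\wedge v_j\otimes v_lP.
$$
It satisfies $\kappa^2=0$. For $0\le j\le r-1$, let $E_j$ be the free $R$-module with basis
$$
a_J\otimes T^\alpha,\qquad |J|=j,\quad|\alpha|=r-1-j,
$$
where $a_J=\bigwedge_{k\in J}a_k$. Put $E_r=0$. Then $\kappa E_j\subseteq E_{j-1}$, and $\kappa$ commutes with $\delta$.

For $i\le r+1$, put $\tau_i=T_i/y_i$, so that $\mathrm{ev}(\tau_i)=1$. For $\sigma=\{i_0<\dots<i_j\}$, put
$$
\omega_\sigma=(\tau_{i_1}-\tau_{i_0})\wedge\dots\wedge(\tau_{i_j}-\tau_{i_0})\in\textstyle\bigwedge^jK,
$$
with $\omega_\sigma=1$ when $j=0$. Let $h_\nu(\sigma)$ be the sum of all monomials of degree $\nu$ in the $\tau_i$ with $i\in\sigma$. Define
$$
u^j_\sigma=g\,\omega_\sigma\otimes h_{r-1-j}(\sigma)\quad(0\le j\le r-1),\qquad u^r=0.
$$

We claim that $u^j\in\mathcal C^j(E_j)$. Write $\omega_\sigma=\sum_J\lambda_Ja_J$ with $\lambda_J\in\mathbb K$. Wedge this identity on the left with $\tau_{i_0}$ and on the right with the $a_k$ for $k\notin J$. By (3),
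$$
g\lambda_J=\pm\det\big(\tau_{i_0},\dots,\tau_{i_j},(a_k)_{k\notin J}\big)\in R_\sigma.
$$
The coefficients of $h_\nu(\sigma)$ also lie in $R_\sigma$, which proves the claim.

**Step 3: relations between the cochains.** For $j\ge1$ we have
$$
\sum_{l=0}^j(-1)^l\omega_{\sigma_l}=0,\qquad
(\tau_{i_l}-\tau_{i_0})\,h_\nu(\sigma)=h_{\nu+1}(\sigma_0)-h_{\nu+1}(\sigma_l). \tag{4}
$$
For the first identity, put $x_l=\tau_{i_l}-\tau_{i_0}$ and expand $\omega_{\sigma_0}=(x_2-x_1)\wedge\dots\wedge(x_j-x_1)$. The second follows from $\sum_\nu h_\nu(\sigma)t^\nu=\prod_{i\in\sigma}(1-t\tau_i)^{-1}$.

For $1\le j\le r-1$, these identities give
$$
\begin{aligned}
\kappa u^j_\sigma
&=g\sum_{l=1}^j(-1)^{l-1}\omega_{\sigma_l}\otimes\big(h_{r-j}(\sigma_0)-h_{r-j}(\sigma_l)\big)\\
&=g\sum_{l=0}^j(-1)^l\omega_{\sigma_l}\otimes h_{r-j}(\sigma_l)=(\delta u^{j-1})_\sigma.
\end{aligned}
$$
Since $h_0=1$, the first identity in (4) also gives $\delta u^{r-1}=0$.

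**Step 4: removing the denominators.** Put $b^r=0$. We show, by downward induction on $j=r-1,\dots,0$, that there is $b^{j+1}\in\mathcal C^j(E_{j+1})$ for which $u^j-\kappa b^{j+1}$ is a cocycle. Step 3 gives the case $j=r-1$.

Suppose the statement holds for some $j\ge1$. Fact B.1 provides $b^j\in\mathcal C^{j-1}(E_j)$ with $\delta b^j=u^j-\kappa b^{j+1}$. Then
$$
\delta(u^{j-1}-\kappa b^j)=\kappa(u^j-\delta b^j)=\kappa^2b^{j+1}=0,
$$
which completes the induction.

At $j=0$, Fact B.1 gives an element $\psi\in E_0$ with
$$
\psi=g\,\tau_1^{\,r-1}-\kappa b^1_{\{1\}}.
$$
The last term lies in the ideal generated by $K$, so $\mathrm{ev}$ sends it to zero. Hence $g=\mathrm{ev}(\psi)$. But $\psi$ is a form of degree $r-1$ in $T$ with coefficients in $R$, and each $y_i$ has degree $e$. Every monomial of $g$ therefore has degree at least $e(r-1)$. Since $g\ne0$, we obtain $m(n-1)-e\ge e(r-1)$. ∎

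*Proof of Theorem 3.1.* The bound is clear if $d\le m$, so let $e=d-m\ge1$. By Lemma 2.1, $C$ is $d$-sufficient for itself. Applying an affine map that is injective on its affine hull, we may assume that $C$ affinely spans $\mathbb R^r$.

For $1\le k\le n-1$, consider the functional $f\mapsto f(c_k)-f(c_n)$ on polynomials of degree at most $d$. It vanishes on the kernel of $J_C$. So there are real numbers $w_{ki\alpha}$ such that
$$
f(c_k)-f(c_n)=\sum_{i=1}^n\ \sum_{1\le|\alpha|\le m}w_{ki\alpha}\,\partial^\alpha f(c_i)
$$
for all these polynomials.

Write $z'=(z_1,\dots,z_r)$ and $\ell_i=z_0+\langle c_i,z'\rangle$. The $\ell_i$ span all linear forms, because $C$ affinely spans $\mathbb R^r$. Substituting $f(x)=(z_0+\langle x,z'\rangle)^d$ gives $\sum_iM_{ki}\ell_i^e=0$, where
$$
M_{ki}=\big(\mathbf 1[i=k]-\mathbf 1[i=n]\big)\ell_i^m-\sum_{1\le|\alpha|\le m}w_{ki\alpha}\frac{d!}{(d-|\alpha|)!}(z')^\alpha\ell_i^{m-|\alpha|}.
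$$
These entries are forms of degree $m$. At $z_0=1$, $z'=0$, they equal $\mathbf 1[i=k]-\mathbf 1[i=n]$, so $M$ has rank $n-1$. Lemma B.2 gives $m(n-1)\ge(d-m)r$, which is the stated bound. ∎

## C Theorem 3.2

*Proof.* By Lemma 2.1, it is enough to prove $d$-sufficiency, where $d$ is the stated order. Let $\deg f\le d$ and $J_Cf=0$.

(1) Write $\gamma(t)=(t,\dots,t^r)$. Any $r+1$ points of this curve are affinely independent, by the Vandermonde determinant. Each coordinate of $f'(\gamma(t))$ is a polynomial in $t$ of degree at most $(d-1)r\le n-1$. It has $n$ roots, so it is zero. Thus $f\circ\gamma$ is constant.

(2) The codes span $\mathbb R^r$. The derivative of the restriction of $f$ to an axis has degree at most $m(q+1)-1$. It has $q+1$ roots of multiplicity at least $m$, so it is zero. Thus $f=f(0)$ on every axis. ∎

## D Theorem 3.3

*Proof.* A nonzero trigonometric polynomial of degree at most $r/2$ has at most $r$ roots in a period. Since $n>r$, no hyperplane contains all the codes, and the dimension is $r$.

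Put $B=(d-1)r/2$, so that $2B\le n-1$. Averaging over $t_1,\dots,t_n$ integrates every trigonometric polynomial of degree at most $n-1$ exactly.

If $\deg f\le d$, then $f'\circ\gamma$ has trigonometric degree at most $B$. Therefore
$$
E[\widehat\nabla_k]=\frac{p_k}{n}\sum_i\langle f'(c_i),w_k(t_i)\rangle
=p_k\int_0^1\langle f'\circ\gamma,w_k\rangle\,dt
=p_k\int_0^1H_k\,(f\circ\gamma)'\,dt.
$$
The last equality holds because $w_k$ is the orthogonal projection of $H_k\gamma'$ onto frequencies at most $B$. The last integral equals $f(c_k)-\sum_jp_jf(c_j)$, so $E[\widehat\nabla_k]=\nabla_k$. Theorem 3.1 shows that this order is maximal.

For the second moment, note that $\|w_k\|^2$ has degree at most $2B$ and that $|H_k|\le1$. By Bessel's inequality,
$$
\frac1n\sum_i\|w_k(t_i)\|^2=\int_0^1\|w_k\|^2\,dt\le\Lambda^2.
$$
For any differentiable $f$, the Cauchy–Schwarz inequality now gives
$$
E[\widehat\nabla_k^{\,2}]=\sum_i\frac{p_k^2}{n^2p_i}\langle f'(c_i),w_k(t_i)\rangle^2
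\le\frac{p_k^2\Lambda^2}{n\min_ip_i}\max_i\|f'(c_i)\|^2.\qquad∎
$$

## E Theorem 4.1

A *flat* is an affine subspace. We use the Segre bound in the following affine form.

**Fact E.1** (Nagel and Trok, 2020). *Assign positive integer multiplicities $\mu_x$ to finitely many points $x\in\mathbb R^r$. Suppose that every flat $F$ of positive dimension satisfies*
$$
\sum_{x\in F}\mu_x\le d\cdot\dim F+1.
$$
*Then the partial derivatives of orders $0,\dots,\mu_x-1$ at all the points $x$ can be prescribed arbitrarily by a polynomial of degree at most $d$.*

*Proof of the lower bound.* By Lemma 2.1, it suffices to show that $|S|\ge qr+\varepsilon$ whenever $C$ affinely spans $\mathbb R^r$, with $r\ge1$, and $S\subset\mathbb R^r$ is $d$-sufficient for $C$.

Some linear function is nonconstant on $C$, so $S$ is nonempty. This settles $q=0$. For $q\ge1$, take a counterexample with $r$ as small as possible. Thus
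$$
|S|\le qr+\varepsilon-1. \tag{5}
$$

**Step 1: a flat of dimension $j\ge1$ contains at most $qj$ nodes.** For $j=r$ this follows from (5). Let $F$ have dimension $j<r$ and contain $t\ge1$ nodes. Choose an affine surjection $A:\mathbb R^r\to\mathbb R^{r-j}$ that sends $F$ to a point.

The set $A(C)$ affinely spans $\mathbb R^{r-j}$, and $A(S)$ is $d$-sufficient for it. By the minimality of $r$,
$$
q(r-j)+\varepsilon\le|A(S)|\le|S|-t+1\le qr+\varepsilon-t.
$$
Hence $t\le qj$. Call a flat of dimension $j\ge1$ *tight* if it contains exactly $qj$ nodes.

**Step 2: every two codes lie in a tight flat.** Let $u,v$ be distinct codes. Give each node multiplicity $m+1$, and give each point of $\{u,v\}\setminus S$ multiplicity one.

If the hypothesis of Fact E.1 held, there would be a polynomial of degree at most $d$ with $J_Sf=0$ and $f(u)\ne f(v)$. This would contradict sufficiency. So some flat $F$ of dimension $j\ge1$ satisfies
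$$
(m+1)|S\cap F|+\big|(\{u,v\}\setminus S)\cap F\big|\ \ge\ dj+2=(m+1)qj+sj+2.
$$
By Step 1, the left side is at most $(m+1)qj+2$. It follows that $s=0$, that $F$ is tight, and that $u,v\in F\setminus S$. In particular, $\varepsilon=0$ and no code is a node.

**Step 3: joining the tight flats.** Fix a code $u$. Let $F_1,F_2$ be tight flats through $u$, of dimensions $j_1,j_2$, and let their intersection have dimension $i$.

The intersection contains at most $qi$ nodes. For $i\ge1$ this is Step 1, and for $i=0$ it holds because $u\notin S$. The affine span of $F_1\cup F_2$ has dimension $j_1+j_2-i$ and contains at least $q(j_1+j_2-i)$ nodes. By Step 1, it is tight.

By Step 2, every other code lies in a tight flat through $u$. The span of these flats is therefore tight. It contains $C$, so it is $\mathbb R^r$. Hence $|S|=qr$, which contradicts (5) because $\varepsilon=0$. ∎

*Proof of the upper bound.* Now $n=r+1$ and $m$ is odd. Put $a=\varepsilon m$. Among monic real polynomials of degree $q$, let $P$ minimize $\int_0^1t^aP(t)^{m+1}\,dt$. A minimizer exists because $m+1$ is even, so the integral is a power of a norm. The first-order condition is
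$$
\int_0^1t^aP(t)^mQ(t)\,dt=0\qquad\text{whenever }\deg Q<q. \tag{6}
$$

Suppose that $P$ changed sign at fewer than $q$ points of $(0,1)$. Let $Q$ be the product of the linear factors vanishing at those points. Since $m$ is odd, $P^mQ$ would be a nonzero polynomial of constant sign on $(0,1)$, contrary to (6). So $P$ has $q$ distinct roots $\xi_1,\dots,\xi_q$ in $(0,1)$.

Let $S$ consist of the points
$$
c_1+\xi_l(c_i-c_1),\qquad 2\le i\le n,\quad1\le l\le q,
$$
together with $c_1$ if $\varepsilon=1$. Then $|S|=qr+\varepsilon$.

Suppose $\deg f\le d$ and $J_Sf=0$, and put $\varphi(t)=f(c_1+t(c_i-c_1))$. Its derivative vanishes to order at least $m$ at each $\xi_l$, and to order at least $a$ at zero. Thus $\varphi'=t^aP^mQ$, where either $Q=0$ or
$$
\deg Q\le d-1-a-mq=q-1+s-a\le q-1.
$$
By (6), $f(c_i)-f(c_1)=\int_0^1\varphi'\,dt=0$ for every $i$. So $S$ is $d$-sufficient, and Lemma 2.1 supplies the estimator. ∎
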